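# A Short Proof of the Regret Bound for Policy Gradient in Time-Varying Online LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang [1] gave an $O(\sqrt{T\log^3T})$ regret bound for a preconditioned policy gradient method on unknown linear systems that drift by $O(1/T)$ per step. We give a short proof with the same assumptions, comparator class and rate, and with polynomial constants. The original argument needs a product of many least-squares estimates to be nearly unbiased. We show that only one factor matters, and that its error is, to leading order, an explicit sum of independent centered matrices. The only external result used is a singular value bound for Gaussian matrices.

The original statement needs one correction, because the algorithm can have infinite expected cost. We prove the bound conditionally on an event of probability at least $1-T^{-10}$. We also prove it unconditionally after adding a fallback that is never used on that event.

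## 1 Introduction

The cost of the Linear Quadratic Regulator (LQR) is not convex in the policy matrix. Zhang [1] observed that it nevertheless satisfies an analogue of strong convexity, in a norm that depends on the comparator. This lets preconditioned policy gradient compete with piecewise-linear policies on an unknown, slowly drifting system.

The difficulty is that the update has to be estimated. The estimate is a polynomial in the outputs of logarithmically many regressions, all run on one drifting trajectory. The analysis in [1] rests on a bound of order $\tilde O(T^{-1/2})$ on its bias, for which the regressions must be nearly independent. It also uses martingale concentration, a linear convergence lemma relative to the optimal policy, and a gradient bound from [2].

In this paper we remove these four ingredients. Strong convexity charges only the *square* of an error in the update, so any error of size $\tilde O(T^{-1/4})$ is harmless, biased or not. Every estimated closed-loop matrix is already this accurate. Only the estimated input matrix is less accurate, and the update is linear in it. Consequently

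$$\text{estimated update}=\text{true update}+\text{explicit centered noise}+\tilde O(T^{-1/4}),$$

and the rest of the proof is telescoping.

## 2 Related Works

**Online LQR.** For a fixed unknown system, efficient algorithms achieve $\tilde O(\sqrt T)$ regret [3, 4, 5]. We use two ideas from this literature: bounded cost implies quantitative stability [3], and the closed-loop matrix is learned faster than the remaining parameters [5].

**Policy Gradient and Inexact Gradients.** Identity (1) below is due to Fazel et al. [2]. Quadratic sensitivity to gradient errors was used by Simchowitz, Singh and Hazan [7] for disturbance-feedback policies, and by Cassel and Koren [6] for policy gradient on a fixed system.

**Time-Varying Systems.** The closest work is [1], and we know of no other proof of its theorem. From it we take the algorithm, Inequality (2), the restarted learning rate, the plan of preserving a sublevel set, and telescoping in a changing norm. Our comparison is with its main text, as its appendix was not available to us. Luo, Gupta and Kolar [8] obtain the optimal dynamic regret $\tilde O(V_T^{2/5}T^{3/5})$ for total variation $V_T$. Their benchmark is stronger, and they assume that stabilizing controllers are supplied at all times. Minasyan et al. [9] study non-stochastic disturbances.

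**Fallback Controllers.** Aborting to a safe controller is a standard way to obtain bounds in expectation [10], but here no safe controller is known. Our fallback selects models consistent with the data, as in [11, 12]. We count its mistakes by the determinant argument for the eluder dimension [13].

## 3 Background

**Online LQR with Time-Varying Systems.** The state $x_t\in\mathbb R^d$ and action $u_t\in\mathbb R^k$ satisfy

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad \mathrm{Cost}:=\sum_{t=0}^T\big(x_t^\top Qx_t+u_t^\top Ru_t\big).$$

The learner knows $Q$ and $R$. The initial state and the unknown sequence $(A_t,B_t)$ are fixed in advance.

**Time-invariant Systems.** A policy $K$ stabilizes $(A,B)$ if $M:=A+BK$ has spectral radius below one. In that case put $Q_K:=Q+K^\top RK$ and

$$\Sigma:=\sigma_w^2\sum_{j\ge0}M^j(M^j)^\top,\qquad P:=\sum_{j\ge0}(M^j)^\top Q_KM^j,\qquad E:=RK+B^\top PM.$$

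Then $\Sigma=\sigma_w^2I+M\Sigma M^\top$ and $P=Q_K+M^\top PM$. The steady-state cost is $J(K):=\operatorname{Tr}(Q_K\Sigma)=\sigma_w^2\operatorname{Tr}P$. We set $J(K)=\infty$ if $K$ is not stabilizing.

**Definition 3.1 (Strong Stability).** $K$ is $(\kappa,\gamma)$-strongly stable for $(A,B)$ if $A+BK=S\Lambda S^{-1}$ with $\|\Lambda\|\le1-\gamma$ and $\|K\|,\|S\|,\|S^{-1}\|\le\kappa$.

**Additional notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The inner product $\langle X,Y\rangle_\Sigma:=\operatorname{Tr}(\Sigma X^\top Y)$ has norm $\|\cdot\|_\Sigma$.

**Fact 3.2** ([14, Corollary 5.35]). *Let $X$ be an $N\times p$ matrix of independent standard Gaussians and let $s\ge0$. With probability at least $1-2e^{-s^2/2}$, every unit vector $v$ satisfies $\big|\|Xv\|-\sqrt N\big|\le\sqrt p+s$.*

## 4 Main Result

**Assumptions.** These are the assumptions of [1].

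1. $\|A_t-A_{t-1}\|,\|B_t-B_{t-1}\|\le C/T$ and $\|A_t\|,\|B_t\|\le D$.
2. Each $(A_t,B_t)$ has a $(\kappa,\gamma)$-strongly stable policy.
3. The $w_t$ are i.i.d. $N(0,\sigma_w^2I)$.
4. $\alpha I\preceq Q\preceq\beta I$ and $\alpha I\preceq R\preceq\beta I$.
5. The learner is given a $(\kappa,\gamma)$-strongly stable policy $K_0$ for $(A_0,B_0)$.

**Comparators.** Fix any $c,\bar\gamma\in(0,1]$ and $\bar\kappa\ge1$. The *pieces* are the sets $\{t\le T: icT\le t<(i+1)cT\}$ for $0\le i\le\lfloor1/c\rfloor$. On each piece, a policy $\pi\in\Pi$ plays one linear policy that is $(\bar\kappa,\bar\gamma)$-strongly stable for every system of that piece. The class in [1] corresponds to one polynomially bounded choice of these parameters. By Definition 3.1, $\Pi$ is nonempty when $\bar\kappa\ge\kappa$, $\bar\gamma\le\gamma/2$ and $cC\kappa^2(1+\kappa)\le\gamma/2$.

The *relevant constants* are $C,D,\kappa,\gamma,\alpha,\beta,\sigma_w,c,\bar\kappa,\bar\gamma$, their inverses, and $d,k,\|x_0\|$.

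**Theorem (Main).** *There is a polynomial $T_{\min}$ in the relevant constants such that the following hold for $T\ge T_{\min}$, with the hyper-parameters of Section 7.*

*(a) There is an event $\mathcal G$ of probability at least $1-T^{-10}$ such that Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Cost}\mid\mathcal G]-\min_{\pi\in\Pi}\mathbb E[\mathrm{Cost}^\pi]\le\mathrm{poly}(\text{relevant constants})\sqrt{T\log^3T}.$$

*(b) With the fallback of Appendix A, which is never used on $\mathcal G$, the same bound holds with $\mathbb E[\mathrm{Cost}]$ in place of $\mathbb E[\mathrm{Cost}\mid\mathcal G]$.*

**Remark.** The theorem in [1] is displayed with neither an event nor a fallback, although its proof concludes with high probability. In that literal form it is false, as Appendix B shows. Part (a) is the form addressed by the argument in [1], and part (b) recovers the displayed inequality. Part (a) does not use the appendices.

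## 5 The Preconditioned Policy Gradient Update

Let $K$ and $K'=K+\Delta$ both stabilize $(A,B)$, and mark the quantities of $K'$ with primes. Expanding $M'=M+B\Delta$ gives

$$Q_{K'}+M'^\top PM'-P=\Delta^\top E+E^\top\Delta+\Delta^\top(R+B^\top PB)\Delta.$$

Take the trace against $\Sigma'$ and use $\Sigma'-M'\Sigma'M'^\top=\sigma_w^2I$ to obtain

$$J(K')-J(K)=2\langle\Delta,E\rangle_{\Sigma'}+\langle\Delta,(R+B^\top PB)\Delta\rangle_{\Sigma'}.\tag{1}$$

Since $R\succeq\alpha I$, it follows that

$$J(K)-J(K')\le2\langle K-K',E\rangle_{\Sigma'}-\alpha\|K-K'\|_{\Sigma'}^2.\tag{2}$$

Thus $E$ acts like the gradient of a strongly convex function, which suggests the update $K\leftarrow K-\eta E$.

## 6 Algorithm

Time is divided into blocks of length $m=LNH$, with $L$ even. Each block consists of $L$ batches of length $NH$. The *sample times* of a batch starting at $s$ are $s+H-1,\ s+2H-1,\dots,\ s+NH-1$.

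**Algorithm 1** (Algorithms 1–3 of [1]). For $\tau=0,1,\dots$:

1. For $\tau m\le t<(\tau+1)m$, play $u_t=K_\tau x_t+\xi_t$ with independent $\xi_t\sim N(0,\sigma_u^2I_k)$.
2. For each batch $i=0,\dots,L-1$, let $(\hat M_i,\hat B_i)$ minimize $\sum_t\|x_{t+1}-\hat Mx_t-\hat B\xi_t\|^2$, where $t$ runs over its sample times.
3. Start from $\hat P=Q_{K_\tau}$. For $j=0,\dots,L/2-1$, replace $\hat P$ by $Q_{K_\tau}+\hat M_{2j}^\top\hat P\hat M_{2j+1}$.
4. Set $\hat E_\tau=RK_\tau+\hat B_0^\top\hat P\hat M_1$ and $K_{\tau+1}=K_\tau-\eta_\tau\hat E_\tau$.

We have corrected the transposes, the loop ranges and a stray factor $\sigma_w^2$ in the printed pseudocode, so that $\hat P$ estimates $P$.

## 7 Analysis

**Proof Overview.** Section 7.1 shows that a reasonably accurate update keeps the steady-state cost bounded. Section 7.2 shows that bounded cost yields an accurate update, and isolates its noise. Section 7.3 sums Inequality (2).

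**Constants.** The symbols $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ hide polynomials in the relevant constants. For matrices they refer to the norm. We choose a sufficiently large polynomial $\lambda$, and then a sufficiently large polynomial $T_{\min}$. *Hidden constants never depend on $\lambda$ or $T$.*

A $(\kappa,\gamma)$-strongly stable policy has $\|M^j\|\le\kappa^2(1-\gamma)^j$, so $J\le d\sigma_w^2\beta(1+\kappa^2)\kappa^4/\gamma$. Let $\nu-2$ be the larger of this bound and its analogue for $(\bar\kappa,\bar\gamma)$.

**Hyper-parameters.** Set

$$H=\lceil\lambda\log T\rceil,\qquad L=2H,\qquad N=\big\lceil\sqrt{\lambda T/H}\big\rceil,\qquad \sigma_u^2=\epsilon:=m/T.$$

Then $m\lesssim\lambda^2\sqrt{T\log^3T}$. The block and batch lengths are those of [1] up to logarithmic factors. There are $n=\lceil(T+1)/m\rceil$ blocks, and we complete the last one by holding the system constant after time $T$.

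For $T\ge T_{\min}$, the number $\epsilon$ is below any inverse polynomial in $\lambda$ and the relevant constants that we need. With $\delta:=\sqrt{\epsilon/\lambda}$, we also have

$$N\epsilon\ge\lambda H,\quad \sqrt{H/N}\le\delta,\quad \epsilon H^2\le\delta,\quad H^2\le m\epsilon,\quad n\epsilon\le2.\tag{3}$$

Number the blocks starting in each piece by $j=0,1,\dots$, and give the $j$-th the learning rate defined by

$$1/\eta_\tau=\min\{\lambda+\alpha j/4,\ 1/(\lambda\epsilon)\}.$$

Then $\lambda\epsilon\le\eta_\tau\le1/\lambda$ and $\sum_\tau\eta_\tau\lesssim\log T+\lambda\lesssim H$.

We write $J_\tau,\Sigma_\tau$ for the cost and covariance on the frozen system $(A_{\tau m},B_{\tau m})$, and $M_\tau,P_\tau,E_\tau$ for the matrices of $K_\tau$ on it. Over one block the system moves by $O(\epsilon)$. Let $\mathcal F_\tau$ be generated by the noises before time $\tau m$.

### 7.1 Maintaining Stability

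One lemma supplies all the stability and perturbation bounds we need.

**Lemma 7.1.** *There is $\rho=\Omega(1)$ with the following property. Suppose $\|A\|,\|B\|\le D$ and $J(K)\le2\nu$. Then $K,M,P,\Sigma,E$ are $O(1)$. Moreover, if $\|F_i-M\|\le\theta\le\rho$ for all $i$, then*

$$\|F_j\cdots F_1\|\lesssim e^{-\rho j},\qquad\|F_j\cdots F_1-M^j\|\lesssim\theta e^{-\rho j}.$$

*In particular, changing $A,B,K$ by at most $\theta$, for $\theta$ below an inverse polynomial, preserves stability and changes $\Sigma$ and $J$ by $O(\theta)$.*

**Proof.** The first claim follows from $\alpha(I+K^\top K)\preceq P\preceq(2\nu/\sigma_w^2)I$ and $\alpha\operatorname{Tr}\Sigma\le2\nu$. Next,

$$M^\top PM\preceq P-\alpha I\preceq\Big(1-\frac{\alpha\sigma_w^2}{2\nu}\Big)P.$$

The norm $\|P^{1/2}x\|$ is equivalent to $\|x\|$ up to $O(1)$ factors. So for a small enough $\rho=\Omega(1)$, the matrices $M$ and $F_i$ all contract it by $e^{-2\rho}$. This bounds the product. Replacing its factors by $M$ one at a time bounds the difference by $O(j\theta e^{-2\rho j})\lesssim\theta e^{-\rho j}$. For the last claim, sum the series defining $\Sigma$. ∎

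We take $\lambda\ge1/\rho$, so that $e^{-\rho H}\le1/T\le\epsilon$.

**Lemma 7.2 (Descent).** *Suppose $J_\tau(K_\tau)\le\nu$ and $e_\tau:=\hat E_\tau-E_\tau=O(\lambda^{-1/2})$. Then $J_{\tau+1}(K_{\tau+1})\le\nu$, and*

$$J_{\tau+1}(K_{\tau+1})-J_\tau(K_\tau)\le-\sigma_w^2\eta_\tau\Big(\|E_\tau\|_F^2+\tfrac12\|\hat E_\tau\|_F^2\Big)+O\big(\eta_\tau\|e_\tau\|^2+\epsilon\big).\tag{4}$$

**Proof.** The step has size $O(1/\lambda)$. By Lemma 7.1, $J_\tau(K_{\tau+1})\le2\nu$, so $\Sigma':=\Sigma_\tau(K_{\tau+1})$ satisfies $\sigma_w^2I\preceq\Sigma'\preceq O(1)I$. Apply (1) with $\Delta=-\eta_\tau\hat E_\tau$. Its linear term equals

$$\eta_\tau\big(\|e_\tau\|_{\Sigma'}^2-\|E_\tau\|_{\Sigma'}^2-\|\hat E_\tau\|_{\Sigma'}^2\big).$$

Its quadratic term is at most $\frac12\eta_\tau\|\hat E_\tau\|_{\Sigma'}^2$, since $\eta_\tau\le1/\lambda$. Passing from $J_\tau$ to $J_{\tau+1}$ costs $O(\epsilon)$ by Lemma 7.1. This proves (4).

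The error term in (4) is $O(\eta_\tau/\lambda)$, because $\epsilon\le\eta_\tau/\lambda$. If $J_\tau(K_\tau)\le\nu-1$, the new cost is therefore at most $\nu$. Otherwise, apply (2) with the policy of Assumption 2, whose cost is at most $\nu-2$. This gives $1\lesssim\|E_\tau\|_F$, so the right side of (4) is negative for large $\lambda$. ∎

### 7.2 System Estimation

Define

$$Z_\tau:=\frac1{N\epsilon}\sum_tw_t\xi_t^\top,$$

where $t$ runs over the sample times of batch $0$ in block $\tau$. This matrix is independent of $\mathcal F_\tau$, and

$$\mathbb EZ_\tau=0,\qquad\mathbb E\|Z_\tau\|_F^2=\frac{dk\sigma_w^2}{N\epsilon}\lesssim\frac1H.\tag{5}$$

Call block $\tau$ *safe* if $J_\tau(K_\tau)\le\nu$ and $\|x_{\tau m}\|\le H$.

**Lemma 7.3.** *Condition on $\mathcal F_\tau$ and suppose block $\tau$ is safe. With probability at least $1-4me^{-H}$, all states and actions in the block are $O(H)$, the next block starts with $\|x_{(\tau+1)m}\|\le H$, and*

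$$\hat E_\tau=E_\tau+Z_\tau^\top P_\tau M_\tau+O(\sqrt\epsilon),\qquad\|Z_\tau\|\lesssim\lambda^{-1/2}.\tag{6}$$

**Proof.** Drop the index $\tau$, and write $B=B_{\tau m}$ and $\zeta_t=\xi_t/\sqrt\epsilon$.

*The event.* At each sample time put

$$\tilde x_t=\sum_{j=0}^{H-2}M^j(B\xi_{t-1-j}+w_{t-1-j}).$$

The vectors $(\tilde x_t,\zeta_t,w_t)$ at distinct sample times use disjoint noises. They are i.i.d. centered Gaussians with covariance $\operatorname{diag}(\Gamma,I,\sigma_w^2I)$, where $\sigma_w^2I\preceq\Gamma\preceq O(1)I$.

After standardizing, apply Fact 3.2 with $s=\sqrt{2H}$ to each of the $L$ batches, and to each of the $m$ single vectors $(\zeta_t,w_t)$ in the block. Outside probability $2(L+m)e^{-H}\le4me^{-H}$, both of the following hold:

- In each batch, the empirical second moment of $(\tilde x_t,\zeta_t,w_t)$ is within $O(\sqrt{H/N})=O(\delta)$ of its covariance.
- Every $(\zeta_t,w_t)$ in the block is $O(\sqrt H)$.

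The rest of the proof is deterministic.

*The states.* Since $A_t+B_tK=M+O(\epsilon)$, Lemma 7.1 gives

$$\|x_{\tau m+j}\|\lesssim e^{-\rho j}H+\sqrt H\qquad(0\le j\le m).$$

As $H\ge\lambda$ is large, this proves the claims about states and actions. Unrolling the last $H-1$ steps and using the same lemma gives $x_t-\tilde x_t=O(\epsilon H)$ at sample times. Replacing $\tilde x_t$ by $x_t$ therefore changes the empirical second moments by $O(\epsilon H^2)=O(\delta)$. With $z_t=(x_t,\zeta_t)$, each batch thus satisfies

$$V:=\frac1N\sum_tz_tz_t^\top=\operatorname{diag}(\Gamma,I)+O(\delta),\qquad W:=\frac1N\sum_tw_tz_t^\top=O(\delta).$$

*The regressions.* The dynamics read $x_{t+1}=\big([M,\ \sqrt\epsilon B]+O(\epsilon)\big)z_t+w_t$. Since $\frac1N\sum_t\|z_t\|^2=\operatorname{Tr}V\lesssim1$ and $\delta^2\le\epsilon$, the normal equations for batch $i$ give

$$\big[\hat M_i-M,\ \sqrt\epsilon(\hat B_i-B)\big]=(W+O(\epsilon))V^{-1}=W\operatorname{diag}(\Gamma^{-1},I)+O(\epsilon).$$

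In batch $0$, the last $k$ columns of $W$ are $\sqrt\epsilon Z$. Hence

$$\hat M_i=M+O(\delta),\qquad\hat B_0=B+Z+O(\sqrt\epsilon),\qquad\|Z\|\lesssim\delta/\sqrt\epsilon=\lambda^{-1/2}.$$

*The update.* Step 3 produces $\hat P=\sum_{j=0}^HU_j^\top Q_KU_j'$, where $U_j$ and $U_j'$ are products of $j$ of the matrices $\hat M_i$. By Lemma 7.1, both products are $M^j+O(\delta e^{-\rho j})$. So $\hat P=P+O(\delta+e^{-\rho H})=P+O(\delta)$. Substituting in Step 4 gives (6). ∎

Set $\chi_0=1$. Set $\chi_{\tau+1}=1$ if $\chi_\tau=1$ and the conclusions of Lemma 7.3 hold in block $\tau$, and set $\chi_{\tau+1}=0$ otherwise. Each $\chi_\tau$ is $\mathcal F_\tau$-measurable.

Block $0$ is safe, and (6) implies $e_\tau=O(\lambda^{-1/2})$. By induction using Lemmas 7.2 and 7.3, block $\tau$ is safe whenever $\chi_\tau=1$. The event $\mathcal G:=\{\chi_n=1\}$ therefore satisfies

$$\Pr(\mathcal G^c)\le4nme^{-H}\le T^{2-\lambda}\le T^{-10}.\tag{7}$$

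### 7.3 Bounding the Regret

We first relate the cost of a block to the steady-state cost.

**Lemma 7.4.** *Suppose $u_t=Kx_t$ or $u_t=Kx_t+\xi_t$ is played throughout block $\tau$, where $K$ is $\mathcal F_\tau$-measurable and $J_\tau(K)\le\nu$. Given $\mathcal F_\tau$, the expected cost of the block is $mJ_\tau(K)+O(m\epsilon)+r$, where $0\le r\lesssim\|x_{\tau m}\|^2$.*

**Proof.** By Lemma 7.1, the conditional mean of $x_{\tau m+j}$ is $O(e^{-\rho j}\|x_{\tau m}\|)$. These means contribute $r$. The conditional covariance is

$$\sum_{i<j}\Phi_i\big(\sigma_w^2I+O(\epsilon)\big)\Phi_i^\top=\Sigma_\tau(K)+O(\epsilon+e^{-\rho j}),$$

where $\Phi_i$ is the product of the last $i$ closed-loop matrices. Take the trace against $Q_K$, add the exploration cost of at most $\epsilon\operatorname{Tr}R$, and sum over $j$, using $m\epsilon\ge1$. ∎

**Lemma 7.5 (Main Lemma).** *Fix a piece, and let $\mathcal P$ consist of all blocks starting in it except the last. If $K^*$ is deterministic and $J_\tau(K^*)\le\nu$ for all $\tau\in\mathcal P$, then*

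$$\mathbb E\sum_{\tau\in\mathcal P}\chi_\tau\big(J_\tau(K_\tau)-J_\tau(K^*)\big)\lesssim\lambda.$$

**Proof.** At most one block has $\chi_\tau\ne\chi_{\tau+1}$, and it contributes at most $\nu$. It therefore suffices to sum over the initial segment of $\mathcal P$ on which $\chi_{\tau+1}=1$.

Let $\Delta_\tau=K_\tau-K^*$, and let $\langle\cdot,\cdot\rangle_\tau$ be the inner product of $\Sigma_\tau(K^*)$. Put $Y_\tau=2\langle\Delta_\tau,Z_\tau^\top P_\tau M_\tau\rangle_\tau$ if $\chi_\tau=1$, and $Y_\tau=0$ otherwise.

Substitute (6) into (2). By Young's inequality, the $O(\sqrt\epsilon)$ remainder costs at most $\frac\alpha2\|\Delta_\tau\|_\tau^2+O(\epsilon)$. Expanding the square of $\Delta_{\tau+1}=\Delta_\tau-\eta_\tau\hat E_\tau$, we obtain

$$J_\tau(K_\tau)-J_\tau(K^*)\le\Big(\frac1{\eta_\tau}-\frac\alpha2\Big)\|\Delta_\tau\|_\tau^2-\frac{\|\Delta_{\tau+1}\|_\tau^2}{\eta_\tau}+\eta_\tau\|\hat E_\tau\|_\tau^2-Y_\tau+O(\epsilon).$$

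The last term sums to $O(n\epsilon)=O(1)$. We bound the others in turn.

*Distances.* Lemma 7.1 and $\Sigma_\tau(K^*)\succeq\sigma_w^2I$ give $\|\cdot\|_{\tau-1}^2\ge(1-O(\epsilon))\|\cdot\|_\tau^2$. For every block after the first, the total coefficient of $\|\Delta_\tau\|_\tau^2$ is thus at most

$$\frac1{\eta_\tau}-\frac1{\eta_{\tau-1}}-\frac\alpha2+O\Big(\frac{\epsilon}{\eta_{\tau-1}}\Big)\le-\frac\alpha4+O(1/\lambda)\le0.$$

The first block contributes $O(\lambda)$.

*Steps.* Sum (4), whose left side telescopes, and use $\|e_\tau\|^2\lesssim\|Z_\tau\|^2+\epsilon$. This gives

$$\sum_\tau\eta_\tau\|\hat E_\tau\|_\tau^2\lesssim\nu+n\epsilon+\sum_{\tau\in\mathcal P}\eta_\tau\|Z_\tau\|^2.$$

The right side has expectation $O(1)$, by (5) and $\sum_\tau\eta_\tau\lesssim H$.

*Noise.* Since $Z_\tau$ is independent of $\mathcal F_\tau$, (5) gives $\mathbb EY_\tau=0$ and $\mathbb EY_\tau^2\lesssim1$. By Cauchy–Schwarz and (7),

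$$|\mathbb E[\chi_{\tau+1}Y_\tau]|=|\mathbb E[(1-\chi_{\tau+1})Y_\tau]|\lesssim T^{-5}.$$

These terms also sum to $O(1)$. ∎

**Proof of the Main Theorem, part (a).** Costs are nonnegative and $\mathbf 1_{\mathcal G}\le\chi_\tau$. Lemma 7.4, with $H^2\le m\epsilon$ and $n\epsilon\le2$, gives

$$\mathbb E[\mathbf 1_{\mathcal G}\mathrm{Cost}]\le m\sum_{\tau<n}\mathbb E[\chi_\tau J_\tau(K_\tau)]+O(m),\tag{8}$$

where terms with $\chi_\tau=0$ are zero. Discard the last block starting in each piece. There are $O(1)$ such blocks, so they contribute $O(m)$ to (8).

Fix $\pi\in\Pi$. Each remaining block lies inside one piece, on which $\pi$ plays some $K^*$. By Lemma 7.4 and $r\ge0$, the expected cost of $\pi$ in that block is at least $mJ_\tau(K^*)-O(m\epsilon)$. Subtracting and applying Lemma 7.5 to each piece yields

$$\mathbb E[\mathbf 1_{\mathcal G}\mathrm{Cost}]-\mathbb E[\mathrm{Cost}^\pi]\lesssim\lambda m\lesssim\lambda^3\sqrt{T\log^3T}.\tag{9}$$

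Finally, (8) is $O(T)$, so dividing it by $\Pr(\mathcal G)\ge1-T^{-10}$ adds only $O(1)$. ∎

## 8 Conclusion

The regret bound of [1] follows from a cost identity, a perturbation bound for matrix products, and a first-order expansion of least squares. The products in $\hat P$ need no probabilistic analysis of their own, because their whole error is absorbed by the curvature in (2). The fallback used for the unconditional bound searches a non-convex set, and we make no claim about its running time. An efficient replacement would be of interest.

## Appendix A: The Unconditional Bound

**The fallback.** Write $y_t=(x_t,u_t)$. The first time Algorithm 1 proposes an action with $\|y_t\|>T$, discard that action and use the following rule from then on.

Let $q$ be a sufficiently large integer, polynomial in the relevant constants and chosen before $\lambda$. Divide time into at most $q+1$ windows of length $\lceil T/q\rceil$. A *model* is a matrix $\Theta=[A,\ B]$ with $\|A\|,\|B\|\le D$, together with a $(\kappa,\gamma)$-strongly stable policy $K$ for it. Its *error* at time $t$ is

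$$\frac{\|x_{t+1}-\Theta y_t\|}{\|y_t\|+qT}.$$

At each step, consider the models whose error is at most $(2C+1)/q$ at every earlier mistake in the current window. They form a compact set. Choose the lexicographically first and play $u_t=Kx_t$, or play $0$ if the set is empty. The step is a *mistake* if the chosen model has error above $q^{-1/3}$.

**Lemma A.1.** *If $w_{\max}:=\max_{t\le T}\|w_t\|\le T$, then $\mathrm{Cost}\le e^{O(1)}T^3$.*

**Proof.** Let $\Theta^\circ$ be the true system at the start of a window. Its error is at most $(2C+1)/q$ throughout that window, so a model is always available.

Suppose the window contains $q$ mistakes, made by $\Theta_1,\dots,\Theta_q$. Let $v_i$ be the value of $y_t/(\|y_t\|+qT)$ at the $i$-th mistake, and put

$$X_i=\Theta_i-\Theta^\circ,\qquad V_i=q^{-1}I+\sum_{j<i}v_jv_j^\top.$$

With constants independent of $q$, we have $\|X_iv_j\|\lesssim1/q$ for $j<i$, and hence $\|X_iV_iX_i^\top\|\lesssim1/q$. On the other hand,

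$$\tfrac14q^{-2/3}\le\|X_iv_i\|^2\le\|X_iV_iX_i^\top\|\cdot v_i^\top V_i^{-1}v_i.$$

For large $q$ this forces $v_i^\top V_i^{-1}v_i\ge1$, so $\det V_{i+1}\ge2\det V_i$. Since $\|v_i\|\le1$, we get $2^q\le(1+q^2)^{d+k}$, which is false for large $q$.

The fallback therefore runs in at most $q(q+1)$ stretches, each using one model and containing no mistake except possibly at its last step. A step without a mistake satisfies

$$\|x_{t+1}-(A+BK)x_t\|\le q^{-1/3}(1+\kappa)\|x_t\|+qT.$$

For large $q$ it can thus be written as $x_{t+1}=F_tx_t+r_t$, with $\|F_t-(A+BK)\|\le\rho$ and $\|r_t\|\le qT$. A mistake satisfies $\|x_{t+1}\|\lesssim\|x_t\|+T$. By Lemma 7.1, the quantity $\|x_t\|+qT$ grows by at most an $O(1)$ factor within each stretch.

Before the fallback starts we have $\|y_t\|\le T$, so it starts from a state of size $O(T)$. Since $q$ is polynomial, all states and actions are at most $e^{O(1)}T$. ∎

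**Proof of the Main Theorem, part (b).** On $\mathcal G$ we have $\|y_t\|\lesssim H$, so the fallback is unused and (9) still holds.

By Lemma A.1 and (7), the event $\mathcal G^c\cap\{w_{\max}\le T\}$ contributes at most $e^{O(1)}T^{5-\lambda}$ to the expected cost. This is at most $1$ for a large polynomial $\lambda$.

On $\{w_{\max}>T\}$ we have $\mathrm{Cost}\le e^{O(T)}w_{\max}^2$, because the fallback's gains are bounded by $\kappa$. Gaussian tails give $\mathbb E[w_{\max}^2\mathbf 1\{w_{\max}>T\}]\le e^{-\Omega(T^2)}$ for $T\ge T_{\min}$. This event also contributes at most $1$. ∎

## Appendix B: Why a Correction Is Needed

**Proposition B.1.** *Let $d=k=1$, $A_t=K_0=0$ and $B_t=Q=R=\sigma_w=1$. For any $H,N\ge2$, even $L\ge4$ and $\sigma_u,\eta_0>0$ with $2m\le T$, Algorithm 1 without a fallback has $\mathbb E[\mathrm{Cost}]=\infty$.*

**Proof.** In block $0$ we have $x_{t+1}=\xi_t+w_t$. The variables $x_t,\xi_t,w_t$ at all sample times are therefore independent Gaussians, and the batches are independent.

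Collect the samples of batch $i$ into vectors $x,\xi,w\in\mathbb R^N$, and let $x^\perp$ be the component of $x$ orthogonal to $\xi$. Then $\hat M_i=\langle x^\perp,w\rangle/\|x^\perp\|^2$. This is a nonzero multiple of a Student variable with $N-1$ degrees of freedom, so its absolute moments of order at least $N-1$ are infinite.

Steps 3 and 4 give $K_1=a+b\hat M_{L-1}$, where $(a,b)$ depends only on the earlier batches and $b\ne0$ almost surely. Hence $\mathbb EK_1^{2(m-1)}=\infty$. The state $x_{2m}$ contains the term $K_1^{m-1}w_m$, which given $\mathcal F_1$ is independent of its other terms. So $\mathbb E[x_{2m}^2\mid\mathcal F_1]\ge K_1^{2(m-1)}$, and the expected cost is infinite. ∎

This system satisfies all five assumptions, and the comparator $K=0$ has expected cost $T+x_0^2$. The expected regret of Algorithm 1 without a fallback is therefore infinite.
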